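# Near-Optimal Distributed Algorithms for Parameterized Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds an undirected network needs in order to find $k$ vertices that meet all of its cycles, or to learn that no such vertices exist. For $n$-vertex networks of diameter at most $D$, where $1\le k\le n/8$ and $4\le D\le n/2$, we show that the randomized CONGEST complexity is

$$\widetilde\Theta\Big(k^2+D+\min\{kD,\sqrt{kn}\}\Big).$$

The tilde hides factors polylogarithmic in $n$, and local computation is unbounded. The first two terms go back to lower bounds of Ben-Basat, Kawarabayashi and Schwartzman. The third term and the matching algorithm are new.

For every constant $\epsilon>0$, we also give a randomized $(2+\epsilon)$-approximation that takes $\widetilde O(k+D+\min\{kD,\sqrt n\})$ rounds. This is optimal up to polylogarithmic factors when $(2+\epsilon)k\le\sqrt n/\log n$ and $8\log n\le D\le n/2$. Both algorithms also work when no parameter is given, with the optimum in place of $k$.

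## 1 Introduction

A *feedback vertex set* (FVS) of a graph is a set of vertices whose removal leaves a forest. In the parameterized problem $k$-MFVS, the vertices of a network must find an FVS of size at most $k$, or all report that there is none. We determine the round complexity of this problem, up to polylogarithmic factors, as a joint function of the parameter, the diameter and the size of the network.

### 1.1 Motivation

Ben-Basat, Kawarabayashi and Schwartzman [BKS18] studied distributed graph problems parameterized by solution size. All of their parameterized optimization algorithms concern problems whose optimum is $\Omega(D)$, such as Vertex Cover and Matching. For these problems one may assume that $D=O(k)$, and the running time becomes a function of $k$ alone.

Feedback Vertex Set is on their list of problems, but it is not of this kind, and they give only lower bounds for it. It needs $\Omega(D)$ rounds even with unbounded messages. In the CONGEST model it also inherits an $\widetilde\Omega(k^2)$ bound from Vertex Cover.

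This suggests a question that does not arise for their other algorithms: *how do the parameter and the diameter interact?* A natural guess is that their costs add. The case $k=0$ takes $O(D)$ rounds, since it suffices to count edges. In general, the problem has a kernel with $O(k^2)$ edges [Tho10], and a leader can collect that many edges in $O(k^2+D)$ rounds.

The guess is wrong. In large networks the two costs multiply, and the product stops growing only at $\sqrt{kn}$. This is above the $\sqrt n$ threshold familiar from minimum spanning trees.

### 1.2 Our results

Table 1 lists our bounds. All graphs are undirected and unweighted, and all bounds concern randomized CONGEST algorithms.

| Variant | Lower bound from [BKS18] | Our lower bound | Our upper bound |
|---|---|---|---|
| Exact | $\widetilde\Omega(k^2+D)$ | $\widetilde\Omega(k^2+D+\min\{kD,\sqrt{kn}\})$ | $\widetilde O(k^2+D+\min\{kD,\sqrt{kn}\})$ |
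| $(2+\epsilon)$-approx. | $\Omega(D)$ | $\widetilde\Omega(D+\min\{kD,\sqrt n\})$ | $\widetilde O(k+D+\min\{kD,\sqrt n\})$ |

*Table 1: Bounds for $k$-MFVS, with $\epsilon$ constant. Our lower bounds hold in the ranges given in Theorems 3.6 and 3.7. The reduction behind the earlier $k^2$ term uses $n=\Omega(k^2)$ vertices.*

For example, take $k=n^{1/5}$ and $D=n^{2/5}$. The earlier lower bound is $\widetilde\Omega(n^{2/5})$. We obtain $\widetilde\Theta(n^{1/2})$ for approximation and $\widetilde\Theta(n^{3/5})$ for an exact solution.

#### 1.2.1 Lower bounds

**Theorem 3.6.** *For $1\le k\le n/8$ and $4\le D\le n/2$, solving $k$-MFVS on $n$-vertex networks of diameter at most $D$ requires $\widetilde\Omega(k^2+D+\min\{kD,\sqrt{kn}\})$ rounds.*

The construction spends the budget $k$ in two ways. One third goes to hubs that keep the diameter small. The hubs must be deleted, and their removal exposes paths of length up to $\Theta(kD)$. The rest of the budget selects one of $\Theta(k)$ set disjointness instances, all encoded on the same paths. Sharing the paths is what raises $\sqrt n$ to $\sqrt{kn}$.

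#### 1.2.2 Upper bounds

**Theorem 5.4.** *For every $1\le k\le n$, there is a randomized algorithm that solves $k$-MFVS with high probability in $\widetilde O(k^2+D+\min\{kD,\sqrt{kn}\})$ rounds. If a solution exists, it finds a minimum FVS.*

The obstacle is that the classical quadratic kernels apply their reduction rules one after another. We can afford only polylogarithmically many sequential steps.

We therefore start from an approximate solution, and let each of its vertices select $O(k\log k)$ edges through $O(\log k)$ maximal matchings. These selections are made independently of one another. We prove that all other edges at the approximate solution can be dropped at once, and that every minimum FVS of the resulting graph remains feasible.

**Approximations.** The approximate solution comes from the following theorem.

**Theorem 5.1.** *For every constant $\epsilon>0$ and every $1\le k\le n$, there is a randomized $(2+\epsilon)$-approximation for $k$-MFVS that succeeds with high probability in $\widetilde O(k+D+\min\{kD,\sqrt n\})$ rounds.*

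Theorem 3.7 gives a matching lower bound for every ratio $\alpha$ with $\alpha k\le\sqrt n/\log n$, provided that $8\log n\le D\le n/2$.

**Applications to non-parameterized algorithms.** Section 6 obtains both running times with the unknown optimum in place of $k$.

### 1.3 Related work

**Distributed parameterized algorithms.** The closest work is [BKS18]. Siebertz and Vigny [SV19] develop complexity classes and notions of kernelization for this setting.

A graph with an FVS of size $k$ has $O(kn)$ edges, so it can be collected in $O(kn)$ rounds. It also has treewidth at most $k+1$. The treewidth machinery of Jauregui, Li, Montealegre and Todinca [JLMT] gives bounds of the form $f(k)\cdot\widetilde O(D)$, with $f(k)=k^{O(k)}$ already for Vertex Cover. We know of no earlier algorithm for $k$-MFVS whose round complexity is polynomial in $k$, $D$ and $\log n$.

**Global problems in CONGEST.** Our long paths and their simulation follow Peleg and Rubinovich [PR00] and Das Sarma et al. [DHK+12]. Their inputs are edge weights or a marked subgraph, whereas our only input is the network itself.

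Our communication routine uses the low-congestion shortcuts of Ghaffari and Haeupler [GH16, GH21]. Haeupler, Izumi and Zuzic [HIZ16] showed that $kD$ is the right shortcut quality for treewidth $k$, up to logarithmic factors.

**Sequential and parallel algorithms.** Quadratic kernels are due to Thomassé [Tho10] and Iwata [Iwa17]. See [FVS26] for recent work on the number of vertices in a kernel, and Bannach and Tantau [BT18] for parallel kernelization.

The bipartite graphs in our kernel, and the exchange argument on them, come from Thomassé's expansion rule. What we add is that repeated maximal matchings can replace the expansions, for all vertices simultaneously. Repeated matchings have served as sparsifiers elsewhere, for example in stochastic matching [BDH+15]. Our approximation is a batched form of the degree-proportional weight reduction of [BG96, BBF99].

## 2 Preliminaries

The network is a connected simple graph $G=(V,E)$ whose vertices have distinct $O(\log n)$-bit identifiers. In each synchronous round, every edge carries $O(\log n)$ bits in each direction. Local computation is free. Logarithms are in base two, and $[m]=\{1,\dots,m\}$. We write $\mathrm{fvs}(G)$ for the minimum size of an FVS.

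**Definition 2.1.** Let $\alpha\ge1$, and let $k$ be known to all vertices. An *$\alpha$-approximation for $k$-MFVS* ends in one of two ways:

- It computes an FVS of size at most $\alpha k$, and each vertex knows whether it belongs to it.
- All vertices *reject*. This is allowed only if $\mathrm{fvs}(G)>k$.

The exact problem is the case $\alpha=1$.

Our lower bounds allow error probability $1/3$ and shared randomness. Our algorithms use private randomness and succeed with probability $1-n^{-c}$ for any desired constant $c$ (w.h.p.).

The algorithms begin by building a BFS tree $T$ in $O(D)$ rounds. This gives all vertices $n$ and a $2$-approximation of $D$. Over $T$, any $s$ messages can be collected or broadcast in $O(s+D)$ rounds.

We use three known lower bounds on randomized two-party communication.

1. **Unique disjointness** [Raz92]. Deciding whether $A,B\subseteq[\Gamma]$ intersect requires $\Omega(\Gamma)$ bits, even if $|A\cap B|\le1$ is promised.
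2. **Tribes** [JKS03]. Alice holds $A_1,\dots,A_m\subseteq[\Gamma]$ and Bob holds $B_1,\dots,B_m\subseteq[\Gamma]$. They must decide whether $A_j\cap B_j=\emptyset$ for some $j$. For $m=\Gamma$, this requires $\Omega(\Gamma^2)$ bits.
3. **Vertex Cover** [CKP17]. For every large $N$ there are a threshold $\tau\le N$ and a family of graphs on a common set of at most $N$ vertices. The vertices are split between the players, with $O(\log N)$ fixed edges across the split. Each player's input determines the edges on that player's side. Deciding whether there is a vertex cover of size at most $\tau$ requires $\Omega(N^2)$ bits.

For $m\le\Gamma$, Tribes requires $\Omega(m\Gamma/\log\Gamma)$ bits. Indeed, an instance with $\Gamma$ pairs can be split into $\lceil\Gamma/m\rceil$ instances with at most $m$ pairs, each of which is solved $O(\log\Gamma)$ times to reduce the error.

## 3 Lower Bounds

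In this section the networks have exactly $n$ vertices and diameter at most $D$, and $k_0$ is a sufficiently large constant.

We use two small gadgets. To *hang a triangle* on $v$ is to add a new triangle and join it to $v$ by one edge. This raises $\mathrm{fvs}$ by one. To *force* $v$ is to add two new vertices that form a triangle with $v$. Every FVS meets that triangle, so it can be changed to contain $v$ without growing.

### 3.1 The terms $D$ and $k^2$

These two terms are essentially from [BKS18]. We give versions that cover our whole range of parameters.

**Lemma 3.1.** *If $D\ge4$ and $n\ge D+3(\alpha k+1)$, every $\alpha$-approximation for $k$-MFVS requires $\Omega(D)$ rounds.*

*Proof.* Take a path on $D-2$ vertices. Hang $\lfloor\alpha k\rfloor+1$ triangles on its last vertex, and add leaves there to reach $n$ vertices. The first vertex must reject.

Now delete from each triangle the edge farthest from the path. The graph becomes a tree, so the first vertex must not reject. Both graphs have diameter at most $D$, and that vertex needs $\Omega(D)$ rounds to distinguish them. ∎

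**Lemma 3.2.** *If $k\ge k_0$, $n\ge4k$ and $D\ge4$, then $k$-MFVS requires $\Omega(k^2/(\log k\log n))$ rounds.*

*Proof.* Given a graph $J$, form $J'$ by replacing each vertex with two adjacent copies, and each edge with all four edges between the copies. We claim that $\mathrm{fvs}(J')$ is twice the vertex cover number of $J$.

Deleting both copies of each vertex in a cover leaves a matching. Conversely, consider an induced forest of $J'$, and let $V_i$ be the set of vertices of $J$ with exactly $i$ copies in it. No vertex of $V_2$ has a neighbor in $V_1\cup V_2$, and $J[V_1]$ is a forest. Hence $J$ has an independent set of size at least $|V_2|+|V_1|/2$, which is half the size of the forest. This proves the claim.

Take $J$ from the Vertex Cover family with $N=\lfloor k/4\rfloor$. Add to $J'$ two adjacent forced vertices, one joined to all of Alice's side and the other to all of Bob's side. Hang $k-2-2\tau$ triangles on the first, and add leaves there to reach $n$ vertices.

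The result has diameter at most $4$. It has an FVS of size at most $k$ exactly when $J$ has a cover of size at most $\tau$. The players can simulate a round with $O(\log k\log n)$ bits, and they need $\Omega(k^2)$ bits in total. ∎

### 3.2 Basic construction

Let $m\ge6$ and $d\ge1$ be integers, and put $L=md$. A *highway network* contains disjoint paths with $L$ vertices each. The vertices of each path have *positions* $1,\dots,L$.

It also contains forced *hubs* $h_1,\dots,h_m$. Hub $h_j$ has position $jd$ and is adjacent to the vertex of that position on every path. The hubs are joined by *highway edges*, which form a balanced binary search tree on $[m]$.

Further vertices and edges are allowed, provided that every non-highway edge joins positions differing by at most one. Triangles and leaves attached to a hub share its position. Alice's input affects only edges among positions at most $1$, and Bob's affects only edges among positions at least $L$.

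**Lemma 3.3.** *Alice and Bob can simulate $t\le L/3$ rounds on an $n$-vertex highway network with $O(t\log^2n)$ bits. Afterwards, the state of each vertex is known to at least one of them.*

*Proof.* We maintain that after round $s$, Alice knows all states at positions at most $L-1-s$, and Bob knows all states at positions at least $s+2$. This holds for $s=0$.

To simulate round $s+1$, Alice lacks only the messages from positions at least $L-s$ to positions at most $L-2-s$. These travel on highway edges. The edges of a binary search tree that cross a given threshold lie on one search path, so there are $O(\log m)$ of them. Since $L-s\ge s+2$, Bob knows the senders' states and can supply the messages. Bob's side is symmetric.

At the end, the two ranges cover all positions, because $t+2\le L-t$. ∎

### 3.3 The exact problem

Let $m=\lfloor k/3\rfloor$, and take a Tribes instance with $m$ pairs of subsets of $[\Gamma]$. We build a highway network as follows.

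At position $0$, place a clique $x_1,\dots,x_m$. For each edge of the clique, add a new vertex at position $0$ that is adjacent only to the two ends of that edge. At position $L+1$, place the same gadget with clique $y_1,\dots,y_m$.

A path has *type* $(I,I')$ if its first vertex is joined to the $x_j$ with $j\in I$, and its last vertex to the $y_j$ with $j\in I'$. There are $1+m+\Gamma$ paths:

- one path of type $([m],[m])$;
- for each $j\in[m]$, one path of type $(\{j\},[m]\setminus\{j\})$;
- for each $i\in[\Gamma]$, one path of type $(\{j:i\in A_j\},\{j:i\in B_j\})$.

Finally, hang $k-(3m-2)\le4$ triangles on $h_1$, and add leaves there to reach $n$ vertices.

**Lemma 3.4.** *This graph has an FVS of size at most $k$ if and only if $A_j\cap B_j=\emptyset$ for some $j$.*

*Proof.* Consider an FVS of size at most $k$. We may assume that it contains all hubs. We may also assume that it contains no degree-two vertex of the clique gadgets, since such a vertex can be exchanged for a neighbor.

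It then contains at least $m-1$ vertices of each clique, and a vertex of each hanging triangle. Together with the hubs, these exhaust the budget. So it suffices to examine sets of this form, which leave exactly one $x_j$ and one $y_{j'}$.

After such a set is removed, a cycle remains exactly when at least two paths are joined to both $x_j$ and $y_{j'}$. The first path always is. If $j\ne j'$, so is the path of type $(\{j\},[m]\setminus\{j\})$. If $j=j'$, the additional paths joined to both are exactly those indexed by $A_j\cap B_j$. ∎

**Lemma 3.5.** *If $k\ge k_0$, $n\ge k^3$ and $D\ge8\log k$, then $k$-MFVS requires $\Omega(\min\{kD,\sqrt{kn}/\log^2n\})$ rounds.*

*Proof.* Set

$$d=\Big\lfloor\min\Big\{\frac D4,\frac{\sqrt{n/k}}{\log^2n}\Big\}\Big\rfloor,\qquad L=md,\qquad \Gamma=\Big\lfloor\frac n{2L}\Big\rfloor .$$

Since $n\ge k^3$ and $k$ is large, we have $d\ge1$ and $\Gamma\ge m$. Before the leaves are added, the graph has $(1+m+\Gamma)L+O(k^2)\le n/2+o(n)$ vertices. Every vertex is within distance $d+2$ of a hub. The diameter is therefore at most $2d+4+2\log k\le D$.

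It suffices to prove a bound of $\Omega(L)$. Suppose that an algorithm takes $t\le L/3$ rounds. By Lemmas 3.3 and 3.4, the players solve Tribes with $O(t\log^2n)$ bits, by checking whether $x_1$ rejects. Hence

$$t=\Omega\Big(\frac{m\Gamma}{\log^3n}\Big)=\Omega\Big(\frac{kn}{L\log^3n}\Big)=\Omega(L),$$

where the last step uses $L^2\le kn/\log^4n$. ∎

**Theorem 3.6.** *For $1\le k\le n/8$ and $4\le D\le n/2$, solving $k$-MFVS on $n$-vertex networks of diameter at most $D$ requires $\widetilde\Omega(k^2+D+\min\{kD,\sqrt{kn}\})$ rounds.*

*Proof.* Lemma 3.1 gives $\Omega(D)$, which suffices when $k<k_0$. For larger $k$, Lemma 3.2 gives $\widetilde\Omega(k^2)$. If $n<k^3$ or $D<8\log k$, the third term is $O(k^2)$. Otherwise Lemma 3.5 applies. ∎

### 3.4 Approximations

**Theorem 3.7.** *Let $\alpha,k\ge1$ satisfy $\alpha k\le\sqrt n/\log n$, and let $8\log n\le D\le n/2$. Every $\alpha$-approximation for $k$-MFVS requires $\Omega(D+\min\{kD,\sqrt n/\log n\})$ rounds.*

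*Proof.* By Lemma 3.1, we need only prove the second term, and only for $k\ge k_0$. Set

$$m=\lfloor k/3\rfloor,\qquad d=\Big\lfloor\min\Big\{\frac D4,\frac{\sqrt n}{k\log n}\Big\}\Big\rfloor\ge1,\qquad L=md,\qquad \Gamma=\Big\lfloor\frac n{4L}\Big\rfloor .$$

Note that $\Gamma=\Omega(\sqrt n\log n)$. Take a highway network with $\Gamma$ pairs of paths, padded with leaves at $h_1$. As before, its diameter is at most $D$.

Given an instance of unique disjointness, join the first vertices of pair $i$ if $i\in A$, and the last vertices if $i\in B$. At most one pair closes into a cycle, so $\mathrm{fvs}(G)\le m+1\le k$. The algorithm must therefore output an FVS of size at most $\alpha k$. If $i\in A\cap B$, this set meets pair $i$.

Suppose that the algorithm takes $t\le L/3$ rounds, and apply Lemma 3.3. Each player lists up to $\alpha k$ pairs in which that player sees an output vertex. The players then exchange their input bits for the listed pairs.

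This solves unique disjointness with $O(t\log^2n+\alpha k\log n)=O(t\log^2n+\sqrt n)$ bits. Thus $t=\Omega(\sqrt n/\log n)=\Omega(L)$. ∎

## 4 Upper Bound Warmup: Aggregating over Many Partitions

An *aggregation* is specified by disjoint vertex sets, called *parts*, each of which induces a connected subgraph. Each part has a leader, whose identifier is known to the members and names the part. Each member holds a value of $\mathrm{polylog}(n)$ bits. It must learn the sum, or the minimum, of the values in its part.

For $1\le\ell\le n$, define

$$Q(\ell)=\min\{k(D+\ell),\ D+\sqrt{\ell n}\}.$$

For a single aggregation, the next theorem is essentially known, and we use the same idea of cutting overloaded tree edges as [GH21]. We include a proof because we need batches of aggregations, as well as safe rejection when $\mathrm{fvs}(G)>k$.

**Theorem 4.1.** *Given $\ell\le n$ aggregations, in $\widetilde O(Q(\ell))$ rounds the network w.h.p. either completes all of them or correctly concludes that $\mathrm{fvs}(G)>k$.*

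*Proof.* A *search of depth $\rho$* for a part $P$ runs in a connected subgraph $G_P$ that contains $P$. The leader grows a BFS tree to depth $\rho$. It then collects the aggregate, together with a bit saying whether the tree spans $G_P$. If it does, the leader broadcasts the answer and $P$ is *finished*.

A search takes $O(\rho)$ steps and sends $O(1)$ messages over each edge. Suppose that each edge belongs to at most $g$ searches. As in [LMR94], delay each search independently by a uniform number of steps in $[g]$. By a Chernoff bound, w.h.p. each edge has $O(\log n)$ messages to carry in each step. All searches then take $\widetilde O(\rho+g)$ rounds together.

We give two methods and use the faster one.

*The bound $D+\sqrt{\ell n}$.* Search every $G[P]$ to depth $\rho=\lceil\sqrt{\ell n}\rceil$. Here $g=\ell\le\rho$. An unfinished part has more than $\rho$ vertices, so at most $\ell n/\rho\le\rho$ parts remain in total. Their values are aggregated over $T$, pipelined in sorted order, in $\widetilde O(D+\rho)$ rounds.

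*The bound $k(D+\ell)$.* Put $c=2(k+1)$. We work in stages, and first describe one stage for one aggregation with $p\ge1$ unfinished parts.

Process $T$ from the leaves up. Each vertex forms the set of names received from its children, and adds its own part if that part is unfinished. If the set has at most $c$ names, the vertex sends it to its parent. Otherwise it sends nothing and *cuts* the parent edge. Let $G_P$ consist of $G[P]$ and the edges that carried the name of $P$.

Call the components of $T$ after the cuts *regions*, and let $q$ be their number. Let $e$ be the number of intersecting pairs of a part and a region. Every region other than the root's meets more than $c$ parts, so $q-1\le e/c$.

Suppose that $S$ is an FVS of size at most $k$. At most $k$ parts and at most $k$ regions meet $S$. The others are subtrees of the forest $G-S$. Their intersection graph is chordal [Gav74] and bipartite, so it is a forest. Therefore

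$$e\le kq+kp+(p+q)\le(k+1)(p+1)+e/2,$$

which gives $e\le4(k+1)p$. At least half of the unfinished parts thus meet at most $8(k+1)$ regions each.

In each region that $P$ meets, the vertices that held its name form a tree of depth at most $D$ in $G_P$. These trees cover the vertices of the connected graph $G_P$. So a search of depth $8(k+1)(2D+1)$ finishes at least half of the parts.

The upward passes of all $\ell$ aggregations are pipelined in $O(c(D+\ell))$ rounds. Each edge belongs to at most $\ell(c+1)$ searches. A stage therefore takes $\widetilde O(k(D+\ell))$ rounds.

If a part is still unfinished after $\lfloor\log n\rfloor+1$ stages, then $\mathrm{fvs}(G)>k$. This is announced over $T$. ∎

From now on, all vertices reject whenever Theorem 4.1 concludes that $\mathrm{fvs}(G)>k$. We also need the following standard use of aggregations.

**Lemma 4.2.** *Let a subgraph of $G$ be given, with each vertex knowing its incident edges. W.h.p., $O(\log n)$ aggregations and exchanges between neighbors suffice to find its components, a leader for each, and a spanning forest rooted at the leaders. The same cost suffices to compute all subtree sums of given values in this forest.*

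*Proof.* Start with singleton clusters. In each phase, every cluster flips a coin. A tails cluster selects an outgoing edge of the subgraph, if it has one. If the other end lies in a heads cluster, it joins that cluster through the edge and adopts its leader. After $O(\log n)$ phases, w.h.p. the clusters are the components, and the joining edges form a spanning forest.

Next, for each forest edge we compute the sum of the values on either side. First aggregate the total of each component, and then go through the phases backwards. Suppose that cluster $C$ joined through edge $f$. All other forest edges leaving $C$ were added in later phases, so their sums are known. The sum on $C$'s side of $f$ equals the sum inside $C$ plus the far-side sums of those edges. This takes one aggregation per phase, and subtraction gives the other side.

Applying this to the indicator of the leaders orients the forest. The subtree sums are then the sums on the lower sides of the edges. ∎

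## 5 Parameterized Upper Bounds

### 5.1 A $(2+\epsilon)$-approximation

The *core* of a graph is what remains after repeatedly deleting vertices of degree at most one. It contains every cycle.

**Theorem 5.1.** *For every constant $\epsilon>0$ and every $1\le k\le n$, there is a randomized $(2+\epsilon)$-approximation for $k$-MFVS that succeeds with high probability in $\widetilde O(k+D+\min\{kD,\sqrt n\})$ rounds.*

*Proof.* Assume $\epsilon\le1$, and set

$$\eta=\epsilon/13,\qquad b=\lceil2\eta^{-1}\ln n\rceil,\qquad \theta=\eta k/b.$$

We maintain a set $X$, initially empty, and a *load* $\lambda(v)$ on each vertex, initially zero. An iteration has three steps.

1. Compute the core $K$ of $G-X$. Let $\sigma(v)=\deg_K(v)-2$ for $v\in K$, and $\sigma(v)=0$ elsewhere. Let $\mu=\sum_v\sigma(v)$.
2. If $\mu\le k/\eta$, leave the loop.
3. Increase each $\lambda(v)$ by $\theta\sigma(v)/\mu$. Add to $X$ every vertex whose load has reached $1$.

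We reject if more than $b+4b/\eta$ iterations are completed. On leaving the loop, we compute a minimum-weight FVS $X'$ of $K$ under the weights $1-\lambda(v)$. The set $X\cup X'$ is an FVS of $G$. We output it if its size is at most $(2+\epsilon)k$, and reject otherwise.

*Correctness.* Let $S$ be an FVS with $|S|\le k$. We show that the algorithm does not reject. Functions on vertices are extended to sets by summation.

Call an iteration *large* if the vertices added to $X$ have total $\sigma$-value at least $\eta\mu$, and *small* otherwise. No $\sigma(v)$ ever increases, so a large iteration multiplies $\mu$ by at most $1-\eta$. Initially $\mu\le n^2$. Hence there are at most $b$ large iterations, and they distribute a total load of at most $\eta k$.

The core has $|V(K)|+\mu/2$ edges, and $K-S$ is a forest. Therefore

$$|V(K)|+\mu/2\le|V(K)\setminus S|+\sum_{v\in S\cap V(K)}\deg_K(v).$$

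So whenever Step 3 is executed, $\sigma(S)\ge\mu/2-k\ge(1/2-\eta)\mu$. In a small iteration, the vertices of $S$ whose loads stay below $1$ thus gain at least $(1/2-2\eta)\theta$ in total.

Write $\bar\lambda=\min\{\lambda,1\}$. After $s$ small iterations,

$$s\theta(1/2-2\eta)\le\bar\lambda(S)\le k. \tag{1}$$

In particular $s\le4b/\eta$, so the iteration limit is not exceeded.

At the end, $S\cap V(K)$ is an FVS of $K$, so $X'$ has weight at most $|S|-\bar\lambda(S)$. Every vertex of $X$ has load at least $1$. For every vertex of $X'$, the load and the weight sum to $1$. By (1),

$$|X\cup X'|\le\lambda(V)+|S|-\bar\lambda(S)\le\eta k+\Big(\frac2{1-4\eta}-1\Big)\bar\lambda(S)+k\le(2+13\eta)k .$$

*Implementation.* To find the core, compute a spanning forest of $G-X$ and mark the ends of all non-forest edges. The core consists of those edges and of the forest edges with a marked vertex on both sides. Indeed, this subgraph has minimum degree at least two, and every other edge cuts off a tree. By Lemma 4.2, an iteration takes $\widetilde O(Q(1))$ rounds. There are $O(\log n)$ iterations, so loads are rationals with $\mathrm{polylog}(n)$ bits.

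To compute $X'$, consider the components induced by the degree-two vertices of $K$. Each is a path or an entire cycle component of $K$, and each finds its lightest vertex by aggregation. A cycle puts this vertex into $X'$. A path is contracted to this vertex, which is safe because every cycle that meets the path contains all of it.

The vertices of degree at least three have total degree at most $3\mu=O(k)$. So the contracted multigraph has $O(k)$ edges. The root of $T$ collects it with its weights, solves it, and broadcasts the answer in $\widetilde O(k+D)$ rounds. ∎

### 5.2 A kernel built in one pass

Let $X$ be an FVS with $|X|\le3k$, and root each tree of $F=G-X$. For $W\subseteq V(F)$, let $\mathrm{lca}(W)$ be the set of lowest common ancestors of pairs of distinct vertices of $W$ that lie in the same tree. We use three elementary facts:

- If $W$ is nonempty, then $|\mathrm{lca}(W)|\le|W|-1$.
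- Each component of $F-\mathrm{lca}(W)$ contains at most one vertex of $W$.
- The set $W\cup\mathrm{lca}(W)$ is closed under lowest common ancestors.

For $x\in X$, put $H_x=\mathrm{lca}(N(x)\cap V(F))$. The next lemma is a form of the usual flower rule.

**Lemma 5.2.** *If an FVS $S$ of $G$ avoids $x\in X$, then $|H_x|\le2|S|$.*

*Proof.* Let $C$ be a component of $F-S$. It contains at most one neighbor of $x$. Let $s_C$ be the number of vertices of $S$ whose parent lies in $C$. Let $W_C$ consist of these vertices and of the neighbor of $x$ in $C$, if there is one.

Suppose that $h\in C$ is the lowest common ancestor of two neighbors of $x$. Walk down from $h$ towards each of them, and stop on reaching it or on first meeting $S$. The walks end at distinct vertices of $W_C$ whose lowest common ancestor is $h$.

Thus $|H_x\cap C|\le|\mathrm{lca}(W_C)|\le s_C$. Summing over $C$ gives $|H_x\setminus S|\le|S|$. ∎

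Let $X_0=\{x\in X:|H_x|>2k\}$. By Lemma 5.2, every FVS of size at most $k$ contains $X_0$. Put $X_1=X\setminus X_0$ and $G_1=G-X_0$.

For each $x\in X_1$, define

$$Z_x=H_x\cup(X_1\setminus\{x\}),\qquad\text{so that } |Z_x|\le5k.$$

Let $\mathcal C_x$ be the set of components of $F-H_x$ that contain a neighbor of $x$. Each has exactly one edge to $x$, and all its other outgoing edges in $G_1$ lead to $Z_x$. These other edges form a bipartite multigraph $\mathcal B_x$ between $\mathcal C_x$ and $Z_x$.

Let $r=3\lceil\log(5k+1)\rceil$. For $i=1,\dots,r$, choose any maximal matching $M_i$ of $\mathcal B_x$ between $Z_x$ and the components not matched by $M_1,\dots,M_{i-1}$. A vertex of $Z_x$ may be matched many times, but a component is matched at most once.

The vertex $x$ *selects*:

- all its edges to $Z_x$;
- all edges of $M_1,\dots,M_r$;
- its edge to each matched component.

Let $G'$ be the spanning subgraph of $G_1$ formed by $F$ and all selected edges. It has $O(k^2\log k)$ edges outside $F$.

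**Lemma 5.3.** *Every minimum FVS of $G'$ is a minimum FVS of $G_1$.*

*Proof.* Let $S$ be a minimum FVS of $G'$. Since $G'\subseteq G_1$, it suffices to show that $G_1-S$ is a forest.

Fix $x\in X_1\setminus S$. Let $\mathcal U_i\subseteq\mathcal C_x$ be the set of components not matched by $M_1,\dots,M_i$. Let $Y_i$ be the set of vertices of $Z_x\setminus S$ that have a neighbor in $\mathcal U_i$ in the multigraph $\mathcal B_x$. We claim that

$$|Y_i|\ge2|Y_{i+3}|\qquad\text{for }0\le i\le r-3. \tag{2}$$

Let $U$ be the union of the components in $\mathcal U_i$. We bound $|S\cap U|$ from both sides.

A vertex $a\in Y_{i+3}$ has a neighbor that is still unmatched after $M_{i+3}$. By maximality, $a$ is matched in each of $M_{i+1},M_{i+2},M_{i+3}$. Its three partners belong to $\mathcal U_i$, and they give three internally disjoint paths from $x$ to $a$ in $G'$. Since $x,a\notin S$, the set $S$ meets at least two of the partners. Different vertices $a$ have different partners, so $|S\cap U|\ge2|Y_{i+3}|$.

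Now consider $S'=(S\setminus U)\cup Y_i$. It contains every vertex of $Z_x$ adjacent to $U$. In $G'-S'$, each component of $\mathcal U_i$ is therefore a tree with at most one outgoing edge, namely its edge to $x$. So no cycle of $G'-S'$ meets $U$. A cycle that avoids both $U$ and $S'$ would avoid $S$. Hence $S'$ is an FVS of $G'$, and the minimality of $S$ gives $|S\cap U|\le|Y_i|$. This proves (2).

It follows that $|Y_r|\le5k/2^{r/3}<1$. Thus $Y_r$ is empty for every $x\in X_1\setminus S$.

Suppose that $G_1-S$ has a cycle. The cycle uses an edge missing from $G'$. Such an edge joins some $x\in X_1\setminus S$ to a component $C\in\mathcal C_x$ that $x$ never matched. It is the only edge between $x$ and $C$, so the cycle also leaves $C$ to a vertex of $Z_x\setminus S$. That vertex belongs to $Y_r$, a contradiction. ∎

### 5.3 An exact CONGEST algorithm

**Theorem 5.4.** *For every $1\le k\le n$, there is a randomized algorithm that solves $k$-MFVS with high probability in $\widetilde O(k^2+D+\min\{kD,\sqrt{kn}\})$ rounds. If a solution exists, it finds a minimum FVS.*

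*Proof.* Run Theorem 5.1 with $\epsilon=1$. Unless it rejects, we obtain an FVS $X$ of size $\ell\le3k$. If $\ell=0$, we are done. Otherwise, broadcast $X$ and root $F=G-X$ using Lemma 4.2.

We build the kernel for all $x\in X$ at the same time. One aggregation for each $x$ costs $\widetilde O(Q(\ell))$ rounds in total, by Theorem 4.1. One exchange between neighbors for each $x$ costs $\widetilde O(\ell)$ rounds, which is no more. It remains to check that each $x$ needs only polylogarithmically many such operations.

*Finding $H_x$.* Count the neighbors of $x$ in every subtree of $F$. A vertex belongs to $H_x$ exactly when its count is at least two and none of its children has the same count. Summing over $T$ gives all the sizes $|H_x|$, and hence $X_0$, in $O(k+D)$ rounds. Lemma 4.2 and one more aggregation then identify $\mathcal C_x$.

*Finding the matchings.* For each $M_i$, run Luby's algorithm [Lub86] on the line graph of the relevant part of $\mathcal B_x$. In each step, every available edge receives a fresh random priority from its end in $Z_x$. The edge joins $M_i$ if its priority is the smallest at both ends, and then all edges at these ends become unavailable. W.h.p. the matching is maximal after $O(\log n)$ steps.

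A vertex of $Z_x$ finds its smallest priority locally, and a component does so by aggregation. A step thus uses $O(1)$ aggregations and exchanges. So $G'$ is constructed in $\widetilde O(Q(\ell))$ rounds.

*Collecting the kernel.* Let $W$ be the set of vertices of $F$ that have a selected edge to $X_1$, and let $W^+=W\cup\mathrm{lca}(W)$. We find $W^+$ by subtree counts as above. It has $O(k^2\log k)$ vertices.

Each component of $F-W^+$ learns the parent of its top vertex, if there is one. Every vertex of $W^+$ then learns from its parent who its nearest proper ancestor in $W^+$ is.

Define $G''$ on $X_1\cup W^+$. Its edges are the edges of $G'$ outside $F$, together with an edge from each vertex of $W^+$ to that ancestor, where it exists. Since $W^+$ is closed under lowest common ancestors, the latter edges represent internally disjoint paths of $F$. Every other edge of $F$ lies on no path of $F$ between two vertices of $W$, and hence on no cycle of $G'$.

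Thus, apart from vertices and edges that lie on no cycle, $G'$ is a subdivision of $G''$. A minimum FVS of $G''$ is therefore a minimum FVS of $G'$.

The root of $T$ collects $G''$ in $O(k^2\log k+D)$ rounds and computes a minimum FVS $S$ of it. If $|X_0\cup S|\le k$, it broadcasts $X_0\cup S$. Otherwise all vertices reject.

By Lemma 5.3, $X_0\cup S$ is a smallest FVS of $G$ among those that contain $X_0$. By Lemma 5.2, it is a minimum FVS whenever $\mathrm{fvs}(G)\le k$. The total number of rounds is $\widetilde O(k^2+D+Q(\ell))$, which is within the stated bound. ∎

## 6 Algorithms for the Non-Parameterized Problem

Now suppose that no parameter is given, and let $\mathit{OPT}=\mathrm{fvs}(G)$.

**Theorem 6.1.** *There are randomized CONGEST algorithms that, without knowing $\mathit{OPT}$, w.h.p. compute:*

1. *a minimum FVS in $\widetilde O(\mathit{OPT}^2+D+\min\{\mathit{OPT}\cdot D,\sqrt{\mathit{OPT}\cdot n}\})$ rounds;*
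2. *for any constant $\epsilon>0$, an FVS of size at most $(2+\epsilon)\mathit{OPT}$ in $\widetilde O(\mathit{OPT}+D+\min\{\mathit{OPT}\cdot D,\sqrt n\})$ rounds.*

*Proof.* Count the edges over $T$. If there are $n-1$ of them, output the empty set. Otherwise $\mathit{OPT}\ge1$. In what follows, values of $k$ above $n$ are replaced by $n$.

For the first claim, run Theorem 5.4 with $k=1,2,4,\dots$ until it does not reject. The last value of $k$ is less than $2\,\mathit{OPT}$, and the returned set is minimum.

For the second claim, run Theorem 5.1 with $k=\lfloor(1+\epsilon)^i\rfloor$ for $i=0,1,\dots$ until it does not reject. A rejection at index $i$ implies $\mathit{OPT}>(1+\epsilon)^i$, because $\mathit{OPT}$ is an integer. So the last value of $k$ is at most $(1+\epsilon)\mathit{OPT}$. The output has size at most $(2+\epsilon)(1+\epsilon)\mathit{OPT}$, and rescaling $\epsilon$ gives the stated ratio.

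Each search makes $O(\log n)$ calls. ∎

## References

- [BBF99] V. Bafna, P. Berman, T. Fujito. A 2-approximation algorithm for the undirected feedback vertex set problem. *SIAM J. Discrete Math.*, 1999.
- [BDH+15] A. Blum, J. Dickerson, N. Haghtalab, A. Procaccia, T. Sandholm, A. Sharma. Ignorance is almost bliss: near-optimal stochastic matching with few queries. *EC*, 2015.
- [BG96] A. Becker, D. Geiger. Optimization of Pearl's method of conditioning and greedy-like approximation algorithms for the vertex feedback set problem. *Artificial Intelligence*, 1996.
- [BKS18] R. Ben-Basat, K. Kawarabayashi, G. Schwartzman. Parameterized distributed algorithms. arXiv:1807.04900; *DISC*, 2019.
- [BT18] M. Bannach, T. Tantau. Computing kernels in parallel: lower and upper bounds. arXiv:1807.03604.
- [CKP17] K. Censor-Hillel, S. Khoury, A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. *DISC*, 2017; arXiv:1705.05646.
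- [DHK+12] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, R. Wattenhofer. Distributed verification and hardness of distributed approximation. *SIAM J. Comput.*, 2012.
- [FVS26] Subquadratic vertex kernels and lower bounds for Feedback Vertex Set. arXiv:2612.39206, 2026.
- [Gav74] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory B*, 1974.
- [GH16] M. Ghaffari, B. Haeupler. Distributed algorithms for planar networks II: low-congestion shortcuts, MST, and min-cut. *SODA*, 2016.
- [GH21] M. Ghaffari, B. Haeupler. Low-congestion shortcuts for graphs excluding dense minors. *PODC*, 2021.
- [HIZ16] B. Haeupler, T. Izumi, G. Zuzic. Near-optimal low-congestion shortcuts on bounded parameter graphs. *DISC*, 2016.
- [Iwa17] Y. Iwata. Linear-time kernelization for feedback vertex set. *ICALP*, 2017.
- [JKS03] T. S. Jayram, R. Kumar, D. Sivakumar. Two applications of information complexity. *STOC*, 2003.
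- [JLMT] B. Jauregui, J. Li, P. Montealegre, I. Todinca. Distributed treewidth computation and Courcelle's theorem in the CONGEST model. arXiv:1805.10708.
- [LMR94] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.
- [Lub86] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 1986.
- [PR00] D. Peleg, V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM J. Comput.*, 2000.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- [SV19] S. Siebertz, A. Vigny. Parameterized distributed complexity theory: a logical approach. arXiv:1903.00505.
- [Tho10] S. Thomassé. A $4k^2$ kernel for feedback vertex set. *ACM Trans. Algorithms*, 2010.
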